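# Near-Optimal Kernel Subset Refitting Determines Label Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression refitted on a subset of its $n$ responses is minimax when the responses range over the ellipsoid of $G=K+\lambda I$. By the Kantorovich inequality, it stays nearly minimax on nearby ellipsoids. This paper proves the sharp converse. Suppose refitting is within a factor $\sec\gamma$ of minimax for every subset and query. Then the shape $W$ of the ellipsoid agrees with an explicit matrix, computed from $G$ and the diagonal of $W$, up to a factor $O((\log n)^{2\gamma/\pi})$ in the semidefinite order. The implied constant depends only on $\gamma$ and $\max_iK_{ii}/\lambda$, and it tends to one as $\gamma\to0$. One stationary kernel attains the exponent for every $\gamma$, so no dimension-free converse exists and no reconstruction from the diagonal has a smaller exponent. Fewer than $8n^3$ fixed subsets suffice as tests. For well-connected kernels they certify all $2^n$ subsets with an $O(\log\log n)$ loss, whereas certification for arbitrary kernels is NP-hard. The results also apply to kriging with a nugget under a misspecified covariance.

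## 1. Introduction

When only some responses can be read, the usual practice is to rerun kernel ridge regression on them. Song (2026) identified the ellipsoidal response classes for which this refit is exactly minimax on every subset and query. Their shapes are componentwise rescalings of $G=K+\lambda I$. Exact optimality is fragile, however. The question addressed here is how much of this rigidity survives when refitting may lose five percent, or a factor of ten.

Section 4 answers it for every positive-definite kernel matrix and every loss factor. Write the factor as $\sec\gamma$, let $W$ be the shape, and put $D=\operatorname{diag}(W_{ii}/G_{ii})$. Theorem 5 shows that the matrix geometric mean $\widehat W=D\mathbin{\#}(GDG)$ satisfies
$$
e^{-b}\,\widehat W\preceq W\preceq e^{b}\,\widehat W,\qquad
b=\frac{2\gamma}{\pi}\log\log(en)+13\operatorname{arsinh}(\sqrt\nu\tan\gamma),
$$
where $\nu\le1+\max_iK_{ii}/\lambda$. Near-optimality therefore determines the whole shape from its $n$ diagonal entries. No smallness condition, graph gap, or stationarity is required.

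Section 5 shows that both terms in $b$ are needed and that the coefficient $2\gamma/\pi$ is exact. Section 6 derives a two-sided Kantorovich inequality for well-connected kernels and a certificate for all subsets from polynomially many. It also shows that no efficient certificate of this kind covers all kernels unless P = NP.

## 2. Related Work

Optimal recovery (Micchelli and Rivlin, 1977) gives the minimax radius of an ellipsoid. Song (2026) formulates compatibility for ridge refitting and is the closest earlier work. The quantitative certificate in its Section 4.5 uses only scalar tests on singletons and pairs. It accumulates errors over pairs, depends on local sensitivities and graph conditioning, and requires a smallness condition. An example there shows that such tests can miss inflation of order $n^{1/4}$. The tests used here range over all queries and subset sizes, and the resulting bound is sharp.

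The Kantorovich bound for projection with a wrong inner product is due to Cleveland (1971), and Stein (1999) develops its use in kriging. If arbitrary linear observations are allowed, one observation attains that bound, so the converse is immediate. Kirchner and Bolin (2022) characterize asymptotically optimal kriging, again over general sequences of linear observations. Rivera (2026) notes the lack of an analogous characterization with a nugget. The present setting permits only coordinate observations and is nonasymptotic. For diagonal $G$, it reduces to the classical fact that normalized unconditional bases of a Hilbert space are Riesz bases (Lorch, 1939).

Several tools are borrowed. Averaging over subsets is standard decoupling, and the small test family comes from affine hashing (Carter and Wegman, 1979). The splitting of a bilinear form follows Pisier and Shlyakhtenko (2002, Proposition 1.7). Converting a sector angle into a power is familiar from conjugate-function inequalities (Pichorides, 1972). Proposition 4 can be read as a quantitative limit on the failure of Kato's square-root property discovered by McIntosh (1972). The extremal shapes adapt the power weights of Helson–Szegő theory (Helson and Szegő, 1960).

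## 3. Problem Setup and Available Information

Fix $n\ge2$, a kernel matrix $K\succ0$, a ridge $\lambda>0$, and $G=K+\lambda I$. A query matrix $C$ defines the full-response prediction $Ay$, where $A=CG^{-1}$. Because $K$ is invertible, every $C$ is realized by some kernel extension. Responses lie in $\{W^{1/2}z:\|z\|\le1\}$ for a shape $W\succ0$.

Write $\langle x,z\rangle_W=x^\top Wz$. The subscript $W$ also marks the associated norm, operator norm, and distance. Unmarked norms are Euclidean, and $\kappa$ is the condition number. For $S\subseteq[n]$, put $T=[n]\setminus S$. Let $\mathbb R^S$ denote the vectors supported on $S$, and let $E_S$ be the corresponding coordinate embedding. Then
$$
P_S=E_SG_{SS}^{-1}E_S^\top G
$$
projects onto $\mathbb R^S$ along $G^{-1}\mathbb R^T$.

The refit predicts $CE_SG_{SS}^{-1}y_S=AP_S^\top y$. Its worst-case error and the minimax error over all decoders of $y_S$ are, respectively,
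$$
\mathcal R_{A,W}(S)=\max_{\|v\|=1}\|(I-P_S)A^\top v\|_W,\qquad
\mathfrak r_{A,W}(S)=\max_{\|v\|=1}\operatorname{dist}_W(A^\top v,\mathbb R^S).\tag{1}
$$
The second formula is classical; see Song (2026, Section 4.1). If $W$ is instead a covariance and the query is scalar, the two squares are the mean squared errors of kriging with $G$ and with $W$.

### 3.1 What a Test Reveals

The *defect angle* $\gamma_S\in[0,\pi/2)$ is defined by
$$
\sin\gamma_S=\max\bigl\{|\langle x,r\rangle_W|:\ x\in\mathbb R^S,\ Gr\in\mathbb R^T,\ \|x\|_W\le1,\ \|r\|_W\le1\bigr\}.\tag{2}
$$
It vanishes for empty and full retention. Lemma 1 identifies $\sec\gamma_S$ with the largest error inflation over queries. A test of $S$ supplies an upper bound on $\gamma_S$.

Call a family $\mathcal S$ of subsets *balanced* if there is an integer $p\ge n$ such that, for each $1\le m<p$, some probability distribution on $\mathcal S$ satisfies
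$$
\Pr(i\in S)=\frac mp,\qquad \Pr(i,j\in S)=\frac{m(m-1)}{p(p-1)}\quad(i\ne j).\tag{3}
$$
The complements of a balanced family are balanced. The cases $m=1$ and $m=p-1$ show that it contains all singletons and their complements.

The family of all subsets is balanced, with $p=n$. For a prime $n\le p<2n$, so is the family
$$
\{i\in[n]:(ai+a')\bmod p<m\},\qquad 1\le a,m<p,\quad 0\le a'<p,\tag{4}
$$
because a random affine bijection sends two distinct residues to a uniform pair of distinct residues. This family has fewer than $8n^3$ members and does not depend on the kernel.

### 3.2 Distances and Constants

Let $\mathsf d(W,W')$ be the least $b\ge0$ such that $e^{-b}W'\preceq W\preceq e^bW'$. This is a metric on positive-definite matrices. Put
$$
d_i=\frac{W_{ii}}{G_{ii}},\quad D=\operatorname{diag}(d_i),\quad
H=(D^{-1/2}GDGD^{-1/2})^{1/2},\quad \widehat W=D^{1/2}HD^{1/2}.\tag{5}
$$
Thus $\widehat W$ is the geometric mean of $D$ and $GDG$. It equals $DG$ when $D$ and $G$ commute. It is also monotone in $D$, since the geometric mean is monotone in both arguments (Bhatia, 2007, Chapter 4).

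Set $g=\max_iG_{ii}$, $g'=\max_i(G^{-1})_{ii}$, and $\nu=gg'$, so that $1\le\nu\le1+\max_iK_{ii}/\lambda$. For an angle $\gamma\in[0,\pi/2)$, write
$$
\rho=\sin\gamma,\qquad \alpha=2\gamma/\pi,\qquad \theta=\operatorname{arsinh}(\sqrt\nu\tan\gamma).
$$
These quantities satisfy
$$
\alpha\le\rho\le\gamma\le\theta,\qquad \sec\gamma\le e^\theta,\qquad
\frac{1+\rho}{1-\rho}\le e^{2\theta},\qquad \alpha\log\nu\le2\theta.\tag{6}
$$
The first three use $\theta\ge\log(\sec\gamma+\tan\gamma)\ge\gamma$. For the last, concavity gives $\theta\ge\operatorname{arsinh}(\alpha\sqrt\nu)\ge\alpha\operatorname{arsinh}\sqrt\nu$.

## 4. Subset Averaging, Matrix Comparison, and Rigidity

This section condenses the subset tests into one bilinear inequality and then converts that inequality into a semidefinite comparison.

### 4.1 Elementary Angle Bounds

**Lemma 1 (Inflation and duality).** *For $1\le|S|<n$,*
$$
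\sec\gamma_S=\|P_S\|_W=\|I-P_S\|_W,
$$
*and this is the least $\Lambda$ such that $\mathcal R_{A,W}(S)\le\Lambda\,\mathfrak r_{A,W}(S)$ for all $A$. The defect angle of $T$ for the pair $(G^{-1},W^{-1})$ equals $\gamma_S$.*

*Proof.* For $x\in\mathbb R^S$ and $r\in G^{-1}\mathbb R^T$, (2) gives $\|x+r\|_W\ge\cos\gamma_S\|r\|_W$, with equality for some nonzero $r$ and suitable $x$. The same holds with the two subspaces exchanged. This proves the norm identities.

If $r=(I-P_S)a$, then $\operatorname{dist}_W(a,\mathbb R^S)=\operatorname{dist}_W(r,\mathbb R^S)$. Hence (1) gives the inflation bound, and a scalar query attains it.

Finally, $I-P_S^\top$ projects onto $\mathbb R^T$ along $G\mathbb R^S$, and $\|I-P_S^\top\|_{W^{-1}}=\|I-P_S\|_W$. ∎

Call $v\ne0$ *tested* if $|\langle v,r\rangle_W|\le\rho\|v\|_W\|r\|_W$ whenever $\langle v,r\rangle_G=0$. If $\gamma_S\le\gamma$ on a balanced family, the singletons show that each coordinate vector $e_i$ is tested. Their complements show that each $f_i=G^{-1}e_i$ is tested. Put $d(v)=\|v\|_W^2/\|v\|_G^2$, so that $d(e_i)=d_i$.

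**Lemma 2 (Scales of two tested directions).** *Let $u,v$ be tested, with correlations $c_G\ne0$ and $c_W$ in the two inner products. Then $s=\sqrt{d(u)/d(v)}$ satisfies*
$$
|c_W-c_G/s|\le\tan\gamma,\qquad |\log s|\le\operatorname{arsinh}(\tan\gamma/|c_G|).
$$

*Proof.* Normalize $\|u\|_G=\|v\|_G=1$. The vector $r=u-c_Gv$ is $G$-orthogonal to $v$, so
$$
|\langle v,r\rangle_W|\le\tan\gamma\,\|v\|_W\operatorname{dist}_W(r,\mathbb Rv)\le\tan\gamma\,\|v\|_W\|u\|_W.
$$
Division by $\|v\|_W\|u\|_W$ gives the first bound. Exchanging $u$ and $v$ gives $|c_W-c_Gs|\le\tan\gamma$. Thus $|s-1/s|\le2\tan\gamma/|c_G|$, which is the second bound. ∎

### 4.2 From Balanced Tests to a Bilinear Inequality

**Proposition 3 (Averaged tests).** *Suppose $\gamma_S\le\gamma$ on a balanced family, and put $V=D^{-1/2}WD^{-1/2}$. Then*
$$
|x^\top Vz|\le\rho\|x\|_V\|z\|_V+\beta\|x\|\,\|Hz\|\qquad(x,z\in\mathbb R^n)\tag{7}
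$$
*holds with $\beta=e^{2\theta}$. It also holds for $(V^{-1},H^{-1})$ with $\beta=e^{6\theta}$. Moreover, $\kappa(H)\le n^2\nu e^{5\theta}$.*

*Proof.* Put $B=WG^{-1}$. The $G$-correlation of $e_i$ and $f_i$ is $c_G=\{G_{ii}(G^{-1})_{ii}\}^{-1/2}\ge\nu^{-1/2}$. Apply Lemma 2 with $v=e_i$ and $u=f_i$. Since $B_{ii}=\langle e_i,f_i\rangle_W=d_is\,c_W/c_G$, it gives
$$
e^{-2\theta}d_i\le d(f_i)\le e^{2\theta}d_i,\qquad |B_{ii}|\le d_i(1+e^\theta\sinh\theta).\tag{8}
$$

For the off-diagonal part, fix nonzero $x,z$, put $y=Gz$, and abbreviate
$$
X=\|x\|_W,\quad Z=\|z\|_W,\quad \xi^2=\sum_iW_{ii}x_i^2,\quad \eta^2=\sum_i\|f_i\|_W^2y_i^2.
$$
Draw $S$ according to (3), and let $x^S,y^T$ be the restrictions extended by zero. Put $w=m(p-m)/\{p(p-1)\}$ and $a_m=(m-1)/(p-m)$, with $a_p=\infty$. Expanding in coordinates gives
$$
\begin{aligned}
\mathbb E\,\langle x^S,G^{-1}y^T\rangle_W&=w\,x^\top(B-\operatorname{diag}B)y,\\
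\mathbb E\,\|x^S\|_W^2&=w\,(a_mX^2+\xi^2),\\
\mathbb E\,\|G^{-1}y^T\|_W^2&=w\,(Z^2/a_{m+1}+\eta^2).
\end{aligned}
$$
Since $0=a_1<\dots<a_p=\infty$, one can choose $m$ with $a_m\le\xi Z/(X\eta)\le a_{m+1}$. For this choice, (2) and Cauchy–Schwarz yield
$$
|x^\top(B-\operatorname{diag}B)y|^2\le\rho^2(a_mX^2+\xi^2)(Z^2/a_{m+1}+\eta^2)\le\rho^2(XZ+\xi\eta)^2.
$$
By (8), $\rho\xi\eta\le\rho\sqrt\nu\,e^\theta\|x\|_D\|y\|_D\le e^\theta\sinh\theta\,\|x\|_D\|y\|_D$. Add the diagonal part and use $1+2e^\theta\sinh\theta=e^{2\theta}$ to obtain
$$
|x^\top Wz|\le\rho\|x\|_W\|z\|_W+e^{2\theta}\|x\|_D\|Gz\|_D.\tag{9}
$$
Substituting $D^{-1/2}x$ and $D^{-1/2}z$ proves (7).

By Lemma 1, (9) also holds for $(G^{-1},W^{-1})$, which has the same $\nu$. Its diagonal ratios are
$$
\tilde d_i=\frac{(W^{-1})_{ii}}{(G^{-1})_{ii}}
=\frac{\|f_i\|_G^2}{\operatorname{dist}_W(f_i,\mathbb R^{[n]\setminus\{i\}})^2}
\in\left[\frac1{d(f_i)},\frac{\sec^2\gamma}{d(f_i)}\right].
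$$
Thus $e^{-2\theta}\le d_i\tilde d_i\le e^{4\theta}$. Bounding $\tilde d_i$ by $e^{4\theta}/d_i$ and substituting $D^{1/2}x$ and $D^{1/2}z$ proves the inverse form of (7).

Finally, $\|P_{\{i\}}e_j\|_W\le\sec\gamma\|e_j\|_W$ gives $|G_{ij}|\sqrt{d_i/d_j}\le e^\theta g$. Its dual, together with $d_i/d_j\le e^{6\theta}\tilde d_j/\tilde d_i$, gives $|(G^{-1})_{ij}|\sqrt{d_i/d_j}\le e^{4\theta}g'$. These bound the entries of $D^{1/2}GD^{-1/2}$ and its inverse. The singular values of that matrix are the eigenvalues of $H$, so $\kappa(H)\le n^2\nu e^{5\theta}$. ∎

### 4.3 From the Bilinear Inequality to Semidefinite Order

The coefficient of the first term in (7) is exactly $\sin\gamma$. The next result converts it into the exponent $2\gamma/\pi$.

**Proposition 4 (Matrix comparison).** *Let real matrices $V,H\succ0$ satisfy (7) for some $\beta>0$, and put $\ell=2+\log\kappa(H)$. Then*
$$
V\preceq\beta\,\frac{1+\rho}{1-\rho}\left(\frac{4\ell}{\pi\cos\gamma}\right)^{\alpha}H.\tag{10}
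$$
*The ordered eigenvalues satisfy $\lambda_j(V)\le\beta\lambda_j(H)/(1-\rho)$.*

*Proof.* Taking $x=z$ gives $(1-\rho)\|x\|_V^2\le\beta\|x\|\|Hx\|$. The eigenvalue bound follows from Courant–Fischer on the lower spectral subspaces of $H$.

*Splitting the form.* There is a real matrix $F$ with
$$
\|V^{-1/2}(V-F)V^{-1/2}\|\le\rho,\qquad \|FH^{-1}\|\le\beta.\tag{11}
$$
By separation of convex sets, it suffices to show for every real $M\ne0$ that
$$
\operatorname{tr}(VM)\le\rho\|V^{1/2}MV^{1/2}\|_*+\beta\|MH\|_*,
$$
where $\|\cdot\|_*$ is the nuclear norm. Singular value decompositions give two rank factorizations $M=X_1Z_1^\top=X_2Z_2^\top$ with
$$
\|V^{1/2}X_1\|_F\|V^{1/2}Z_1\|_F=\|V^{1/2}MV^{1/2}\|_*,\qquad \|X_2\|_F\|HZ_2\|_F=\|MH\|_*.
$$
Here $X_2=X_1L$ and $Z_2=Z_1L^{-\top}$ for an invertible $L$. Multiplying each pair on the right by a suitable orthogonal matrix makes $L$ diagonal and preserves these Frobenius norms. The two factorizations then have the same rank-one summands. Apply (7) to each summand and sum with Cauchy–Schwarz. This proves (11).

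For nonzero complex $v$, (11) gives $|v^*Fv-v^*Vv|\le\rho\,v^*Vv$, and hence $|\arg v^*Fv|\le\gamma$. Write $F_0=H^{-1/2}FH^{-1/2}=X+J$, with $X$ symmetric and $J$ skew-symmetric. Then
$$
(1-\rho)H^{-1/2}VH^{-1/2}\preceq X,\qquad \|J\|\le\tan\gamma\,\|X\|.\tag{12}
$$

*A bound inside a strip.* The entire function $F_\zeta=H^{\zeta/\pi}F_0H^{-\zeta/\pi}$ is bounded on $0\le\operatorname{Re}\zeta\le\pi/2$. It is unitarily similar to $F_0$ on the left boundary and to $FH^{-1}$ on the right. For a real unit vector $v$, put
$$
h(\zeta)=\tan^\alpha(\zeta/2)\;v^\top F_\zeta v,
$$
using the principal power. This function is analytic inside the strip, and bounded and continuous on its closure. On the right boundary, $|\tan(\zeta/2)|=1$, so $|h|\le\beta$. At $\zeta=is$, the first factor has argument $\gamma\operatorname{sign}s$. Since $2\gamma<\pi$, it follows that $s\operatorname{Im}h(is)\ge0$.

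For $0<a<\pi/2$, the function
$$
k(\zeta)=\frac{2\cos a\,\sin\zeta}{\sin^2\zeta-\sin^2a}
$$
decays exponentially in the strip. Its only pole there is $a$, with residue one. Therefore
$$
h(a)=\frac1{2\pi}\int_{\mathbb R}\bigl\{(hk)(\pi/2+is)-(hk)(is)\bigr\}\,ds.\tag{13}
$$
On the left boundary, $ik(is)$ is real and has the sign of $s$, so $\operatorname{Re}(hk)(is)\ge0$. On the right boundary, $k$ is positive. Its integral there is $2\pi$, as the real part of (13) with $h\equiv1$ shows. Hence $h(a)\le\beta$, and so
$$
\tfrac12(F_a+F_a^\top)\preceq\beta\cot^\alpha(a/2)\,I\preceq\beta(2/a)^\alpha I.\tag{14}
$$

*Returning to the boundary.* Define $\mathcal D(M)=\{(\log H)M-M\log H\}/\pi$. This map is diagonalizable with real spectrum, and it exchanges symmetric and skew-symmetric matrices. Centering $\log H$ by a scalar shows that $\|\mathcal D(M)\|\le(\ell/\pi)\|M\|$. Since $F_a=e^{a\mathcal D}F_0$, the left side of (14) equals $\cosh(a\mathcal D)X+\sinh(a\mathcal D)J$.

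The identity $\operatorname{sech}u=\frac12\int_{\mathbb R}e^{itu}\operatorname{sech}(\pi t/2)\,dt$ expresses $\operatorname{sech}(a\mathcal D)$ as an average of unitary conjugations. Applying it to (14) gives
$$
X+\tanh(a\mathcal D)J\preceq\beta(2/a)^\alpha I.
$$
Choose $a=\pi(\pi/2-\gamma)/(2\ell)$, which is less than $\pi/2$. The Taylor coefficients of $\tanh$ and $\tan$ agree in absolute value, so (12) gives
$$
\|\tanh(a\mathcal D)J\|\le\tan(\pi/4-\gamma/2)\tan\gamma\,\|X\|=\frac\rho{1+\rho}\|X\|.
$$
Because $X\succeq0$, it follows that $\|X\|\le(1+\rho)\beta(2/a)^\alpha$. Now (12) and $\pi/2-\gamma\ge\cos\gamma$ prove (10). ∎

### 4.4 The Diagonal Determines the Shape

**Theorem 5 (Rigidity of near-optimal refitting).** *Let $K\succ0$, $\lambda>0$, $W\succ0$, and $0\le\gamma<\pi/2$. Suppose*
$$
\mathcal R_{A,W}(S)\le\sec\gamma\;\mathfrak r_{A,W}(S)
$$
*for every query and every $S$ in a balanced family. Then the matrix $\widehat W$ of (5) satisfies*
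$$
\mathsf d(W,\widehat W)\le b:=\frac{2\gamma}\pi\log\log(en)+13\operatorname{arsinh}(\sqrt\nu\tan\gamma).\tag{15}
$$
*Also,*
$$
\mathsf d(W,\widehat W)\le\alpha\log\{2+\log\kappa(H)\}+10\theta,\qquad
\max_j\left|\log\frac{\lambda_j(D^{-1/2}WD^{-1/2})}{\lambda_j(H)}\right|\le8\theta.\tag{16}
$$

*Proof.* By Lemma 1 and Proposition 3, Proposition 4 applies to both $(V,H)$ and $(V^{-1},H^{-1})$ with $\beta=e^{6\theta}$. By (6), the logarithm of the factor in (10) is at most $\alpha\log\ell+10\theta$, and $\beta/(1-\rho)\le e^{8\theta}$. Since $\mathsf d(W,\widehat W)=\mathsf d(V,H)$, this proves (16).

Proposition 3 also gives $\ell\le2\log(en)+\log\nu+5\theta$. Using (6) and $2\log(en)>3.3$,
$$
\alpha\log\ell\le\alpha\log\log(en)+\alpha\log2+\frac{\alpha\log\nu+5\alpha\theta}{2\log(en)}
\le\alpha\log\log(en)+3\theta.
$$
This proves (15). ∎

*The exact case.* At $\gamma=0$, the theorem gives $W=\widehat W$, and Lemma 2 gives $d_i=d_j$ whenever $K_{ij}\ne0$. Hence $W=DG$ with componentwise constant $D$. These are the compatible shapes of Song (2026).

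*Selection without the off-diagonal entries.* By (1), all radii under $W$ and $\widehat W$ agree within a factor $e^{b/2}$. A subset whose radius under $\widehat W$ is within a factor $\chi$ of the best at its budget is therefore within $\chi e^b$ of the best under $W$.

*Two cases without growth in $n$.* If $\lambda$ is proportional to $n$ while $\max_iK_{ii}$ and $\kappa(D)$ stay bounded, then $\kappa(H)\le\kappa(G)\kappa(D)$ is bounded and (16) is dimension-free. If $G$ and $W$ commute and have constant diagonals, as for stationary covariances on a periodic grid, then $H=G$. Applying (7) and its inverse form to common eigenvectors gives $\mathsf d(W,d_1G)\le8\theta$.

## 5. Sharpness and an Information Limit

Two shapes can pass every subset test, share their diagonal, and still be as far apart as the leading term of Theorem 5 permits.

**Theorem 6 (The exponent is attained).** *Let $-1/8=t_1<\dots<t_n=1/8$ be equally spaced, $K_{ij}=\operatorname{sech}(t_i-t_j)$, and $\lambda=1$, so that $\nu\le2$. For every $0<\gamma<\pi/2$, there are shapes $W_\alpha,W_{-\alpha}\succ0$ with the same diagonal as $G$, each having $\gamma_S\le\gamma$ for every $S$, such that*
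$$
\min_{c>0}\mathsf d(W_{\pm\alpha},cG)\ge\frac{2\gamma}\pi\{\log\log(en)-c_1\},\qquad
\mathsf d(W_\alpha,W_{-\alpha})\ge\frac{4\gamma}\pi\{\log\log(en)-c_1\}.\tag{17}
$$
*Here $c_1$ is an absolute constant.*

*Proof.* Put $u_j=e^{2t_j}\in[e^{-1/4},e^{1/4}]$ and $U=\operatorname{diag}(u_j)$, so that $K_{ij}=2\sqrt{u_iu_j}/(u_i+u_j)$. For $|\mu|<1$, define
$$
W_\mu=\tfrac12(U^\mu K+KU^\mu)+2I-U^\mu.
$$
Its diagonal entries equal two, and $W_0=G$.

Cauchy's formula for $\zeta^\mu/(v+\zeta)$ in the right half-plane gives
$$
\frac{u^\mu}{u+v}=\frac1{2\pi}\int_{\mathbb R}\frac{(i\xi)^\mu\,d\xi}{(u-i\xi)(v+i\xi)}\qquad(u,v>0).
$$
For real $x$, put $R_x(\zeta)=\sum_jx_j\sqrt{2u_j}/(u_j+\zeta)$. With these functions evaluated at $i\xi$,
$$
\begin{aligned}
x^\top U^\mu Gz&=\sum_ju_j^\mu x_jz_j+\frac1{2\pi}\int_{\mathbb R}(i\xi)^\mu\,\overline{R_x}R_z\,d\xi,\\
x^\top W_\mu z&=\sum_j(2-u_j^\mu)x_jz_j+\frac{\cos(\pi\mu/2)}{2\pi}\int_{\mathbb R}|\xi|^\mu\,\overline{R_x}R_z\,d\xi.
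\end{aligned}\tag{18}
$$
In particular, $K\succ0$ and $W_\mu\succ0$.

*Every subset passes.* Let $|\mu|=\alpha$, and compare the weights of $\cos^2\gamma\;U^\mu G$ with those of $W_\mu$ in (18). In the integral, their ratio is $e^{\pm i\gamma}\cos\gamma$, which lies at distance $\rho$ from one. In the sum, it is $(1-\rho^2)/(2u_j^{-\mu}-1)$. This lies in $[1-\rho,1+\rho]$ because $2|u_j^{-\mu}-1|\le\alpha\le\rho$. Cauchy–Schwarz now gives
$$
|x^\top(W_\mu-\cos^2\gamma\;U^\mu G)z|\le\rho\|x\|_{W_\mu}\|z\|_{W_\mu}.
$$
If $x\in\mathbb R^S$ and $Gz\in\mathbb R^T$, then $x^\top U^\mu Gz=0$. Hence $\gamma_S\le\gamma$.

*A separating direction.* Enlarging $c_1$ handles bounded $n$, so assume $n$ is large. Put $N=\lfloor(\log n)/11\rfloor$ and $M=\lfloor n/N\rfloor$. For $1\le r\le M$, define disjoint index sets and products
$$
I_r=\{r,r+M,\dots,r+(N-1)M\},\qquad B_r(\zeta)=\prod_{j\in I_r}\frac{\zeta-u_j}{\zeta+u_j}.
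$$
Consecutive nodes $u_j$ within $I_r$ are at least $1/(8N)$ apart. The residue at the $k$th pole of $B_r$ therefore has modulus at most
$$
\frac{4(32N)^{N-1}}{(k-1)!\,(N-k)!}\le\frac{4(64N)^{N-1}}{(N-1)!}\le(64e)^N.
$$
Partial fractions give a real $x$ with $R_x=M^{-1}\sum_r(1-B_r)$ and $\|x\|^2\le N(64e)^{2N}/M$. This is at most one for large $n$, since $(64e)^{2N}\le n^{0.94}$.

For $\xi>0$, one has $B_r(i\xi)=e^{i\psi_r}$, where $\psi_r=2\sum_{j\in I_r}\arctan(u_j/\xi)\le4N/\xi$. If $\xi\ge4N$, then $0.9N/\xi\le\psi_r\le1$, so $\sin\psi_r\ge N/(2\xi)$ for every $r$. Thus
$$
|R_x(i\xi)|\le\min\{2,4N/\xi\}\quad(\xi>0),\qquad |R_x(i\xi)|\ge N/(2\xi)\quad(\xi\ge4N).
$$
Put $\mathcal I(\mu)=\pi^{-1}\int_0^\infty\xi^\mu|R_x(i\xi)|^2d\xi$. Integration gives
$$
\mathcal I(\mu)\le\frac{7N^{1+\mu}}{1-|\mu|}\quad(|\mu|<1),\qquad
\mathcal I(\mu)\ge\frac{N^{1+\mu}}{16\pi(1-\mu)}\quad(0\le\mu<1).\tag{19}
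$$

These bounds imply that $Q(\mu)=x^\top W_\mu x$ satisfies, for an absolute $c_2>0$,
$$
Q(\alpha)\ge(c_2N)^\alpha Q(0),\qquad Q(-\alpha)\le(c_2N)^{-\alpha}Q(0).\tag{20}
$$
For $\alpha\ge1/2$, combine (18) and (19) with $1-\alpha\le\cos\gamma\le2(1-\alpha)$, and absorb the constants into $c_2^\alpha$. For $\alpha<1/2$, use the log-convex function $\widetilde Q(\mu)=\|x\|^2+\mathcal I(\mu)$. By (19), $\widetilde Q(-1/2)/\widetilde Q(0)\le(c_3/N)^{1/2}$ for an absolute $c_3$. Log-convexity gives
$$
\frac{\widetilde Q(0)}{\widetilde Q(\alpha)}\le\frac{\widetilde Q(-\alpha)}{\widetilde Q(0)}\le(c_3/N)^\alpha.
$$
By (18), $Q(\pm\alpha)/\widetilde Q(\pm\alpha)\in[1-\alpha,1+\alpha]\subseteq[4^{-\alpha},4^\alpha]$. This proves (20).

Reversing the index order fixes $G$ and exchanges $W_\alpha$ with $W_{-\alpha}$. By (20), each matrix $G^{-1}W_{\pm\alpha}$ therefore has an eigenvalue at least $(c_2N)^\alpha$ and an eigenvalue at most $(c_2N)^{-\alpha}$. Also $Q(\alpha)/Q(-\alpha)\ge(c_2N)^{2\alpha}$. Taking logarithms proves (17). ∎

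*No other reconstruction does better.* For both shapes, $\widehat W=G$. A rule that knows only $K$, $\lambda$, the diagonal, and the bound $\gamma$ must return one matrix for both. By the triangle inequality, its error on one of them is at least $(2\gamma/\pi)\{\log\log(en)-c_1\}$. This matches the leading term of (15), including its constant.

*The second term is also needed.* Given $\nu\ge1$ and $\gamma>0$, choose $0<\phi'<\phi\le\pi/2$ with $\sin\phi=\nu^{-1/2}$ and $\cos\phi'-\cos\phi=\tan\gamma\sin\phi'$. Let $G$ and $W$ be the $2\times2$ correlation matrices with off-diagonal entries $\cos\phi$ and $\cos\phi'$, and take $\lambda<1-\cos\phi$. Both singleton angles equal $\gamma$, and $\widehat W=G$. The direction $(1,-1)$ gives
$$
e^{\mathsf d(W,G)}\ge\frac{1-\cos\phi}{1-\cos\phi'}=1+\tan\gamma\cot(\phi'/2)\ge1+\sqrt\nu\tan\gamma\ge e^{\theta/2}.
$$
An identity block extends the example to any $n$.

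## 6. From Polynomially Many Tests to Every Retained Set

### 6.1 A Two-Sided Kantorovich Inequality

Put
$$
\delta=\min_{c>0}\mathsf d(W,cG)=\tfrac12\log\kappa(G^{-1/2}WG^{-1/2}),\qquad \Lambda=\max_{S\subseteq[n]}\sec\gamma_S.
$$
The classical Kantorovich bound states that $\Lambda\le\cosh\delta$ (Cleveland, 1971; Song, 2026, Section 6). Theorem 5 reverses it once the kernel ties the diagonal scales together.

**Corollary 7 (Converse and all-subset certificate).** *Suppose the pairs with $|G_{ij}|\ge c_0\sqrt{G_{ii}G_{jj}}$, where $0<c_0\le1$, form a connected graph of diameter $\Delta$. Let $\Lambda_{\mathcal S}$ be the largest inflation on a balanced family $\mathcal S$. Then*
$$
\operatorname{arcosh}\Lambda_{\mathcal S}\le\operatorname{arcosh}\Lambda\le\delta
\le\left\{\frac2\pi\log\log(en)+13\sqrt\nu+\frac\Delta{c_0}\right\}\operatorname{arcosh}\Lambda_{\mathcal S}.\tag{21}
$$
*The coefficient $2/\pi$ cannot be reduced, even when $\mathcal S$ contains all subsets.*

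*Proof.* Put $\sec\gamma=\Lambda_{\mathcal S}$ and $t=\operatorname{arcosh}\Lambda_{\mathcal S}=\operatorname{arsinh}(\tan\gamma)$. Then $\gamma\le t$, and concavity gives $\theta\le\sqrt\nu\,t$. On each edge, Lemma 2 gives $\frac12|\log(d_i/d_j)|\le t/c_0$, so $\frac12\log\kappa(D)\le\Delta t/c_0$.

For $c=(\min_id_i\max_id_i)^{1/2}$, monotonicity of $\widehat W$ gives $\mathsf d(\widehat W,cG)\le\frac12\log\kappa(D)$. Adding (15) proves the last inequality. Sharpness follows from Theorem 6, whose kernel admits $\Delta=1$ and $c_0=2/5$, because $\operatorname{arsinh}(\tan\gamma)/\gamma\to1$ as $\gamma\to0$. ∎

The constant-plus-Gaussian kernel in the experiments of Song (2026) has $K_{ii}=2$ and $K_{ij}\ge1$. It admits $\Delta=1$, $c_0=1/(2+\lambda)$, and $\nu\le1+2/\lambda$ on any set of distinct inputs. Fix $\lambda$, and suppose the sets (4) have inflation at most $1+\varepsilon$, with $\varepsilon\{\log\log(en)\}^2\le1$. Then every subset has inflation $1+O(\varepsilon\{\log\log(en)\}^2)$.

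### 6.2 A Computational Limit for Weakly Connected Kernels

Theorem 5 needs no connectivity. Certifying all subsets efficiently does need some restriction.

**Proposition 8 (Hardness without connectivity).** *For rational $K\succ0$, $\lambda=1/2$, and rational diagonal $W\succ0$, with $\nu\le2$, it is NP-hard to distinguish $\Lambda\le n^2+1$ from $\Lambda\ge2^{(n/4)^{1/4}}-1$.*

*Proof.* Given $Q\in\{0,\pm1\}^{k\times k}$ and an integer $1\le\tau\le k^2$, it is NP-hard to decide whether some submatrix sum exceeds $\tau$ in absolute value (Alon and Naor, 2006). Padding with zeros allows $k$ to be assumed large.

Build a layered directed graph with $k^3+1$ hubs. Between consecutive hubs, place a layer of $k$ row nodes and then a layer of $k$ column nodes. Arcs have weight $1$ from a hub to a row, $Q_{ij}$ from row $i$ to column $j$, and $1/\tau$ from a column to the next hub. There are $n\le4k^4$ nodes. Let $\Gamma_{vu}$ be the weight of the arc $u\to v$, and let $l(v)$ be the layer of $v$. With $\epsilon=n^{-2n}$, put
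$$
G=I-\epsilon(\Gamma+\Gamma^\top),\qquad W=\operatorname{diag}(\epsilon^{-2l(v)}).
$$
These matrices have polynomial bit length, $K=G-I/2\succ0$, and $\nu\le2$.

Set $L=W^{1/2}GW^{-1/2}=I-\Gamma-\epsilon^2\Gamma^\top$, so that $\|P_S\|_W=\|L_{SS}^{-1}L_{S,[n]}\|$. Since $\|\Gamma\|\le n$ and $\Gamma$ is nilpotent, $\|(I-\Gamma_{SS})^{-1}\|\le n^n$. Dropping $\epsilon^2\Gamma^\top$ therefore changes this norm by less than one. After dropping it, the columns indexed by $S$ are unit vectors. For $u\notin S$, entry $(v,u)$ is minus the total weight of paths from $u$ to $v$ that continue within $S$.

Path sums factor at the hubs, and each complete stage contributes a submatrix sum divided by $\tau$. If no submatrix sum exceeds $\tau$, every entry has modulus at most $k^2$, so $\Lambda\le nk^2+1\le n^2+1$. Otherwise, retain a violating submatrix in every stage and all hubs except the first. One entry then has modulus at least $(1+k^{-2})^{k^3}\ge2^k$. ∎

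## 7. Implications and Limitations

Using the unchanged ridge on arbitrary subsets commits a practitioner to a response geometry, even when only constant-factor optimality is wanted. At a bounded ratio $\max_iK_{ii}/\lambda$, the diagonal of the shape fixes that geometry up to a factor $O((\log n)^{2\gamma/\pi})$, and Theorem 6 shows that this remaining freedom is real.

For kriging, consider working and true covariances with bounded variances and nuggets bounded away from zero. Suppose the working predictor loses at most a factor $\sec^2\gamma$ in mean squared error, for every finite design and every finite linear combination of responses. By Theorem 5, the two covariance matrices on any $n$ sites agree within $O((\log n)^{2\gamma/\pi})$, and their ordered eigenvalues agree within a constant. The covariance functions in Theorem 6 do not depend on $n$. Uniformly bounded loss on point observations therefore does not force equivalent covariance norms.

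The tests are uniform over queries, so the results do not address near-optimality for one fixed query batch. They are properties of the prescribed class and are not estimated from observed labels. For singular $K$, the proofs remain valid if the tests range over all matrices $C$, but they do not cover tests restricted to realizable queries. The factor $\log\log n$ is shown to be necessary for the distance between shapes; its necessity for comparing $\Lambda_{\mathcal S}$ with $\Lambda$ is not established. The constant $13$ is not optimized.
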